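\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\Id}{Id}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}

\title{Any two of finite dimension, linear growth and hypo-monotonicity give existence for state-dependent maximal monotone differential inclusions}
\author{Claude}
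\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study differential inclusions whose maximal monotone operator is Lipschitz in time and contractive in the state for Vladimirov's pseudo-distance. Their well-posedness is known under three further hypotheses: finite dimension (or compactness), linear growth, and hypo-monotonicity. We prove that any two of these imply local existence, and that no single one does. In particular, the known well-posedness theorem holds in separable Hilbert spaces without compactness, and it holds locally in $\R^n$ without any growth condition. For operators depending only on time, Vladimirov's condition alone guarantees well-posedness if and only if the space is finite-dimensional. Without growth, a trajectory may have infinite length, but it satisfies the inclusion almost everywhere and is the Henstock--Kurzweil integral of its velocity. The proof uses the Fefferman--Shvartsman finiteness principle for Lipschitz selections. We give applications to sweeping processes and Lur'e systems.
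\end{abstract}

\noindent{\bf Keywords} Maximal monotone operators, Vladimirov's pseudo-distance, Lipschitz selections, Henstock--Kurzweil integral, sweeping processes, Lur'e systems\\
\noindent{\bf AMS subject classifications} 34A60, 34G25, 47H05, 54C65, 26A39

\tableofcontents

\section{Introduction}
We consider, in a separable real Hilbert space $X$, the differential inclusion
\begin{equation}\label{main}
\left\{\begin{array}{l}
\dot x(t)\in f(t,x(t))-A_{t,x(t)}(x(t))\quad\text{a.e. }t\in[0,T],\\[1mm]
x(0)=x_0\in\dom A_{0,x_0}.
\end{array}\right.
\end{equation}
Each $A_{t,x}$ is maximal monotone, and $(t,x)\mapsto A_{t,x}$ is Lipschitz for Vladimirov's pseudo-distance, with a constant $L_2<1$ in the state. This class was introduced by Le \cite{Le}. It contains Moreau's sweeping process \cite{Mo}, its state-dependent version \cite{KM98}, and set-valued Lur'e systems.

For a fixed operator, maximal monotonicity is enough for well-posedness \cite{Br}. For moving operators the known theorems ask for more. In the time-dependent case, Vladimirov \cite{Vl} worked with domains having nonempty interior. Kunze and Monteiro Marques \cite{KM97} assumed instead that the minimal section has linear growth, which forces the domains to be closed and excludes singular barriers. Camlibel, Iannelli and Tanwani \cite{CIT} weakened the time regularity in $\R^n$, but kept a bound on the minimal section. In the state-dependent case, Le proved existence in $\R^n$ under linear growth, and uniqueness when the diagonal $x\mapsto A_{t,x}(x)$ is also hypo-monotone. Existence without compactness is raised as an open question in \cite[Remark 3.1]{Le}. For later work in Hilbert spaces see \cite{SAM,To}. The recent paper \cite{DMZ} assumes linear growth, ball-compact domains and hypo-monotonicity together.

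Our aim is to decide which of the three hypotheses (finite dimension, linear growth, hypo-monotonicity) are needed. For local existence, \emph{any two are sufficient and no single one is}. The first two together are covered by Le's theorem. We treat the other two pairs, where the solution is also unique, and give the three counterexamples.

The main difficulty is the removal of the growth condition. Existence proofs usually start from a bound on the velocity, and here there is none: even in the plane, with no state dependence, the solution can have infinite length. We therefore integrate the velocity in the sense of Henstock and Kurzweil, which preserves uniqueness. In place of the velocity bound we use Lipschitz comparison curves through every point of the moving domain. These come from the finiteness principle of Fefferman and Shvartsman \cite{FS}. The domains may have empty interior, and their dimension may change with time.

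Section 2 collects the tools. Section 3 states the main theorem and proves its positive parts. Section 4 contains the counterexamples, Section 5 treats sweeping processes and Lur'e systems, and Section 6 concludes.

\section{Mathematical backgrounds}
We write $\ball$ for the closed unit ball, $d(\cdot,K)$ for the distance to a set $K$, and $d_H$ for the Hausdorff distance. The convex hull and relative interior are $\co$ and $\ri$. For a closed convex set $K$, the projection and normal cone are $\proj(\cdot,K)$ and $N_K$.

Let $A$ be maximal monotone, and let $A^0(a)$ be the element of least norm of $A(a)$. We use the following standard facts \cite{Br,RW}. The resolvent $J^\lambda_A=(\Id+\lambda A)^{-1}$ is everywhere defined and nonexpansive. Conversely, a monotone operator with an everywhere defined resolvent is maximal (Minty). The set $D=\overline{\dom A}$ is convex, and $A(a)+N_D(a)=A(a)$. In finite dimension, $\ri D\subset\dom A$. Finally, $A+N_K$ is maximal monotone if $\dom A$ meets the interior of $K$.

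Vladimirov's pseudo-distance \cite{Vl} is
$$
\dis(A,A')=\sup\Big\{\frac{\ip{b-b'}{a'-a}}{1+\|b\|+\|b'\|}:\ b\in A(a),\ b'\in A'(a')\Big\}.
$$
The next lemma is essentially from \cite{KM97}.

\begin{lemma}\label{dis}
Let $A,A',A_j$ be maximal monotone.

(a) If $\dis(A_j,A)\to0$, $b_j\in A_j(a_j)$, $a_j\to a$ and $b_j\to b$ weakly, then $b\in A(a)$.

(b) If $b\in A(a)$, then $\|J^\lambda_{A'}a-a\|\le\dis(A,A')+2\lambda(1+\|b\|)$. In particular, $d_H(\dom A,\dom A')\le\dis(A,A')$.
\end{lemma}
\begin{proof}
For (a), pass to the limit in the definition and use the maximality of $A$. For (b), put $r=\|J^\lambda_{A'}a-a\|$, $\rho=\dis(A,A')$ and $\beta=1+\|b\|$. The definition gives $r^2\le(\rho+\lambda\beta)r+\lambda\beta\rho$, which fails if $r>\rho+2\lambda\beta$. Letting $\lambda\to0$ gives the last assertion.
\end{proof}

\begin{lemma}\label{dist}
Let $K(t)$ be nonempty closed convex sets with $d_H(K(t),K(s))\le\ell|t-s|$. Let $u$ be Lipschitz and $e(t)=u(t)-\proj(u(t),K(t))$. Then $\|e\|$ is Lipschitz and $\frac12\frac{d}{dt}\|e\|^2\le\ip{\dot u}{e}+\ell\|e\|$ a.e.
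\end{lemma}
\begin{proof}
Both claims follow from $\|e(t+h)\|\le\|e(t)+u(t+h)-u(t)\|+\ell|h|$.
\end{proof}

\begin{thm}[{Finiteness principle, \cite[Theorem 1.1]{FS}}]\label{FS}
For every $n$ there is $\gamma=\gamma(n)$ with the following property. Let $\Sigma$ assign a nonempty compact convex subset of $\R^n$ to each point of a metric space, and let $\ell>0$. If the restriction of $\Sigma$ to every set of at most $2^n$ points has an $\ell$-Lipschitz selection, then $\Sigma$ has a $\gamma\ell$-Lipschitz selection.
\end{thm}

\begin{definition}
Let $I$ be a compact interval. A function $u:I\to X$ has \emph{negligible variation} on $N\subset I$ if for each $\eps>0$ there is a gauge $\delta:N\to(0,\infty)$ such that
$$\sum_j\|u(t_j)-u(s_j)\|\le\eps$$
for every finite family of nonoverlapping subintervals of $I$ with endpoints $s_j,t_j$ (in either order), where $s_j\in N$ and $|t_j-s_j|<\delta(s_j)$. We call $u$ an \emph{SL function} (strong Luzin condition) if it has negligible variation on every null set.
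\end{definition}

Negligible variation passes to subsets and to countable unions. Absolutely continuous functions are SL, and SL functions are continuous. If $u_1,u_2$ are SL and $\Psi$ is Lipschitz on bounded sets, then $\Psi(t,u_1(t),u_2(t))$ is SL. In $\R^n$, the a.e.\ differentiable SL functions are exactly the indefinite Henstock--Kurzweil integrals \cite{Ba}. The following classical lemma allows us to integrate differential inequalities.

\begin{lemma}\label{mono}
A real SL function $\varphi$ with $\dot\varphi\le0$ a.e.\ is nonincreasing.
\end{lemma}
\begin{proof}
Fix $\eps>0$ and a corresponding gauge on the exceptional null set. At any other point $s$, choose $\delta(s)$ so that the difference quotients of $\varphi$ at $s$ are at most $\eps$ within distance $\delta(s)$. By Cousin's lemma, any subinterval $[t,t']$ has a $\delta$-fine tagged partition. Splitting its intervals at their tags and summing gives $\varphi(t')-\varphi(t)\le\eps+\eps(t'-t)$.
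\end{proof}

\section{Well-posedness of the problem}
The following two assumptions are in force for problem \eqref{main}.

\begin{assumption}
Each $A_{t,x}:X\rightrightarrows X$ is maximal monotone, and there are $L_1\ge0$ and $0\le L_2<1$ with
$$\dis(A_{t,x},A_{s,y})\le L_1|t-s|+L_2\|x-y\|\qquad(t,s\in[0,T],\ x,y\in X).$$
\end{assumption}

\begin{assumption}
The map $f:[0,T]\times X\to X$ is continuous and $\|f(t,x)\|\le c_f(1+\|x\|)$. It is Lipschitz in $x$ on bounded sets, uniformly in $t$.
\end{assumption}

Write $B_t(x)=A_{t,x}(x)$ for the diagonal. The three additional hypotheses of \cite{Le} are:
\begin{itemize}
\item[(F)] $X=\R^n$.
\item[(G)] There is $c_A$ with $\|A^0_{t,x}(y)\|\le c_A(1+\|x\|+\|y\|)$ for all $t,x$ and $y\in\dom A_{t,x}$.
\item[(H)] For each $M>0$ there is $k_M\ge0$ such that every $B_t+k_M\Id$ is monotone on $M\ball$.
\end{itemize}

\begin{definition}\label{sol}
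A \emph{solution} on $[0,\tau]$ is an a.e.\ differentiable SL function that takes the initial value and satisfies the inclusion a.e. A solution on $[0,\tau)$ is a solution on each $[0,\tau']$ with $\tau'<\tau$.
\end{definition}

This class contains all absolutely continuous solutions. Hence our uniqueness and nonexistence statements also hold in the usual sense.

\begin{thm}[Existence, uniqueness and sharpness]\label{mainthm}
Let Assumptions 1 and 2 hold.

(a) Under {\rm(F)} and {\rm(H)}, problem \eqref{main} has a unique maximal solution. Either it is defined on $[0,T]$, or it is defined and unbounded on some $[0,T^*)$. It is defined on $[0,T]$ if $k_M$ can be chosen independent of $M$, and in particular if $A_{t,x}$ does not depend on $x$.

(b) Under {\rm(G)} and {\rm(H)}, problem \eqref{main} has a unique solution on $[0,T]$, and it is Lipschitz.

(c) For each one of {\rm(F)}, {\rm(G)}, {\rm(H)} and each $L_2\in(0,1)$, there is a problem satisfying that hypothesis which has no solution on any interval $[0,\tau]$, $\tau>0$.
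\end{thm}

Existence for the remaining pair, (F) and (G), is \cite[Theorem 3.1]{Le}. Part (c) is proved in Section 4.

Uniqueness in (a) and (b) is immediate. Two solutions $x_1,x_2$ on $[0,\tau]$ are bounded. By (H) and Assumption 2, the SL function $e^{-Ct}\|x_1(t)-x_2(t)\|^2$ has a nonpositive derivative a.e.\ when $C$ is large. It vanishes by Lemma \ref{mono}. We turn to existence. The letter $C$ denotes constants that are independent of time and of the approximation parameters.

\subsection{Time-dependent operators without growth}
We shall reduce (a) to a time-dependent problem governed by the diagonal. We use only the following property of it, which is weaker than Vladimirov's condition.

\begin{definition}
A family $G_t:\R^n\rightrightarrows\R^n$, $t\in[0,T]$, is \emph{regular} if $\{(t,a,b):b\in G_t(a)\}$ is closed, and if there are $\ell>0$ and a nondecreasing $\Phi:\R_+\to\R_+$ with the following property. For all $s,t$ and $b\in G_s(a)$ there are $a'$ and $b'\in G_t(a')$ with
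\begin{equation}\label{transport}
\|a'-a\|\le\ell|t-s|,\qquad\|b'\|\le\Phi(\|a\|+\|b\|).
\end{equation}
For such a family put $S_M(t)=\{a\in M\ball:G_t(a)\cap M\ball\ne\emptyset\}$, a compact set. A \emph{guide} is a Lipschitz curve $z:[0,T]\to\R^n$ such that, for some $M$, $z(t)\in\co S_M(t)$ for all $t$.
\end{definition}

If $G_t+k\Id$ is monotone, then
\begin{equation}\label{gap}
\ip{b}{z-a}\le(1+k)(M+\|a\|)^2\qquad\text{for all }b\in G_t(a),\ z\in\co S_M(t).
\end{equation}
Indeed, this holds for $z\in S_M(t)$, and the left side is affine in $z$. The right side does not involve $b$, which is why guides are useful. Guides cannot be built by iterating \eqref{transport} along finer and finer partitions, since the bound on $b'$ worsens at each step. The finiteness principle limits the number of steps to $2^n$.

\begin{lemma}\label{guide}
Let $(G_t)$ be regular and $a_0\in\dom G_{t_0}$. There is a $\gamma\ell$-Lipschitz guide $z$ with $z(t_0)=a_0$.
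\end{lemma}
\begin{proof}
Take $b_0\in G_{t_0}(a_0)$. Put $M_0=\|a_0\|+\|b_0\|$, $M_{j+1}=M_j+\ell T+\Phi(M_j)$ and $M=M_{2^n}$. Let $\Sigma(t_0)=\{a_0\}$, and $\Sigma(t)=\co S_M(t)$ for $t\ne t_0$.

Given at most $2^n$ times, add $t_0$ and order them. Starting from $(a_0,b_0)$, apply \eqref{transport} from each time to the next, both to the right and to the left of $t_0$. A pair $(a,b)$ reached after $j$ steps has $\|a\|+\|b\|\le M_j$. We obtain an $\ell$-Lipschitz selection of $\Sigma$ on these times. In particular $\Sigma$ has nonempty values, and Theorem \ref{FS} applies.
\end{proof}

\begin{thm}[Existence for regular families]\label{timedep}
Let $(G_t)$ be a regular family of maximal monotone operators on $\R^n$, and let $f$ be continuous with linear growth. For every $x_0\in\overline{\dom G_0}$, the problem
$$\dot x\in f(t,x)-G_t(x),\qquad x(0)=x_0$$
has a solution on $[0,T]$.
\end{thm}
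\begin{proof}
Put $D(t)=\overline{\dom G_t}$. By \eqref{transport}, $d_H(D(t),D(s))\le\ell|t-s|$. Choose $\gamma\ell$-Lipschitz guides $z_1,z_2,\dots$ through a countable dense subset of $\{(t,a):a\in\dom G_t\}$. As they have a common Lipschitz constant,
\begin{equation}\label{dense}
\{z_i(t):i\ge1\}\ \text{ is a dense subset of }D(t)\text{ for every }t.
\end{equation}

\emph{Step 1: a uniform limit of approximate solutions.}
By \eqref{transport}, the graphs of all $G_t$ meet one bounded set. Hence $\|J^\lambda_{G_t}u\|\le\|u\|+C$ for $0<\lambda\le1$. The closedness of the joint graph then makes $J^\lambda_{G_t}u$ continuous in $(t,u)$. Peano's theorem gives $x_\lambda\in C^1([0,T];\R^n)$ with $x_\lambda(0)=x_0$ and
$$\dot x_\lambda=f(t,x_\lambda)-b_\lambda,\qquad a_\lambda=J^\lambda_{G_t}x_\lambda,\qquad b_\lambda=\frac{x_\lambda-a_\lambda}{\lambda}\in G_t(a_\lambda).$$
For every guide $z$ we have, a.e.,
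\begin{equation}\label{energy}
\frac12\frac{d}{dt}\|x_\lambda-z\|^2+\lambda\|b_\lambda\|^2=\ip{f(t,x_\lambda)-\dot z}{x_\lambda-z}+\ip{b_\lambda}{z-a_\lambda}.
\end{equation}
By \eqref{gap} and Gronwall's inequality, $x_\lambda$ and $a_\lambda$ are uniformly bounded. Integrating \eqref{energy} then gives $\int_0^T\|x_\lambda-a_\lambda\|^2dt\le C\lambda$ and
\begin{equation}\label{fejer}
\|x_\lambda(t)-z_i(t)\|^2\le\|x_\lambda(s)-z_i(s)\|^2+C_i(t-s)\qquad(s\le t).
\end{equation}
Let $e=x_\lambda-\proj(x_\lambda,D(t))$. Since $a_\lambda\in D(t)$, we have $\lambda\ip{b_\lambda}{e}\ge\|e\|^2$. Lemma \ref{dist} gives $\frac12\frac d{dt}\|e\|^2\le C\|e\|-\|e\|^2/\lambda$. As $e(0)=0$, it follows that $\|e\|\le C\lambda$.

Given $\eps>0$, finitely many of the open sets $\{(t,a):\|a-z_i(t)\|<\eps\}$ cover any prescribed compact part of the closed graph of $D$. Together with \eqref{fejer}, this yields
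$$\|x_\lambda(t)-x_\lambda(s)\|\le2\eps+C\lambda+C_\eps|t-s|^{1/2}.$$
So the sequence $(x_{1/j})$ is equicontinuous. Along a subsequence, $x_\lambda\to x$ uniformly and $a_\lambda\to x$ in $L^2$. The limit is continuous, satisfies \eqref{fejer}, and has $x(t)\in D(t)$ for all $t$.

\emph{Step 2: $x$ is differentiable a.e.}
Let $E_m=\{t:\dim D(t)=m\}$ for $0\le m\le n$. These sets are Borel, because $\dim D(t)$ is lower semicontinuous by \eqref{dense}.

Fix $t_0\in E_m$ and $a\in\ri D(t_0)$. Choose $m+1$ of the guides $z_i$ whose values at $t_0$ are the vertices of an $m$-simplex with $a$ in its relative interior. Let $c$ be their convex combination, with constant coefficients, such that $c(t_0)=a$. Then $c$ is a guide. The moving simplex stays nondegenerate on a compact interval $I$ that is a neighbourhood of $t_0$ in $[0,T]$. The orthogonal projector $P(t)$ onto its direction space is Lipschitz on $I$, and the simplex contains $c(t)+rP(t)\ball$ for some fixed $r>0$. By \eqref{gap}, for some $M$,
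\begin{equation}\label{coerc}
r\|P(t)b\|+\ip{b}{c(t)-\alpha}\le(M+\|\alpha\|)^2\qquad(t\in I,\ b\in G_t(\alpha)).
\end{equation}
This is the classical interior-point estimate \cite{Br}, restricted to the directions of the simplex. Inserting it in \eqref{energy} with $z=c$ gives $\int_I\|Pb_\lambda\|\,dt\le C$. Therefore the functions $P(x_\lambda-c)$ have uniformly bounded variation on $I$. Write
$$x=c+p+q,\qquad p=P(x-c),\qquad q=(\Id-P)(x-c).$$
Then $p$ is continuous and of bounded variation on $I$.

If $s\in I\cap E_m$, the simplex spans the affine hull of $D(s)$. Hence $(\Id-P(s))(\xi-c(s))=0$ for all $\xi\in D(s)$. Taking $\xi$ within $\ell|t-s|$ of $x(t)$, we obtain
\begin{equation}\label{q}
\|q(t)\|\le C\,d(t,I\cap E_m)\qquad(t\in I).
\end{equation}
Thus $\dot q=0$ at every density point of $I\cap E_m$, and $x$ is differentiable a.e.\ on that set. Countably many sets $I^\circ\cap E_m$ cover $[0,T]$, where $I^\circ$ is the interior relative to $[0,T]$. So $x$ is differentiable a.e.

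\emph{Step 3: $x$ is SL.}
It suffices to prove negligible variation on a Borel null set $N\subset I^\circ\cap E_m$. Let $\sigma(t)$ be $t$ plus the variation of $p$ on $I\cap[0,t]$. This function is continuous and strictly increasing on $I$; let $\tau$ be its inverse. Then $\tau$ and $p\circ\tau$ are Lipschitz, and
$$\tau'+\|(p\circ\tau)'\|=1\ \text{ a.e.},\qquad\int_{\sigma(N)}\tau'=0.$$

Suppose that $\sigma(N)$ has positive measure. Then it contains an interior point $s_1$ of $\sigma(I)$ where $\tau'(s_1)=0$ and $\nu=(p\circ\tau)'(s_1)$ is a unit vector. Put $t_1=\tau(s_1)\in N$. By \eqref{q},
$$\tau(s_1+h)=t_1+o(h),\qquad x(\tau(s_1+h))=x(t_1)+h\nu+o(h).$$
For $h\downarrow0$, inequality \eqref{fejer} gives $\ip{\nu}{x(t_1)-z_i(t_1)}\le0$ for all $i$. By \eqref{dense},
$$\ip{\nu}{x(t_1)-\xi}\le0\qquad\text{for all }\xi\in D(t_1).$$
For $h\uparrow0$, the Lipschitz continuity of $D$ provides $\xi\in D(t_1)$ of the form $x(t_1)+h\nu+o(h)$. This gives $|h|+o(h)\le0$, a contradiction.

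Hence $\sigma(N)$ is null. Cover it by an open set of measure less than $\eps$. Choose a gauge on $N$ so small that the corresponding intervals lie in $I$ and are mapped by $\sigma$ into this open set. By \eqref{q}, $\|x(t)-x(s)\|\le C|\sigma(t)-\sigma(s)|$ for $s\in N$ and $t\in I$. The sums in the definition of negligible variation are therefore at most $C\eps$.

\emph{Step 4: the inclusion.}
Almost every $t_0\in(0,T)$ is a density point of the set $E_m$ containing it, and a point of differentiability of $x$ and of all $z_i$. Fix such a point, and put $\bar x=x(t_0)$ and $v=f(t_0,\bar x)-\dot x(t_0)$.

Let $a\in\ri D(t_0)$, with $c,P,I$ as in Step 2. For $t\in I\cap E_m$ we have $c(t)\in\ri D(t)\subset\dom G_t$ and $N_{D(t)}(c(t))=\ker P(t)$. So the set
$$W(t)=G_t(c(t))\cap\rge P(t)$$
is nonempty. It is uniformly bounded, by \eqref{coerc} with $\alpha=c(t)$. Given $\eps>0$, the closedness of the joint graph gives $W(t)\subset W(t_0)+\eps\ball$ for all $t\in E_m$ near $t_0$. For these $t$, monotonicity yields
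$$\ip{b_\lambda}{c-a_\lambda}\le\max_{w\in W(t_0)}\ip{w}{c-a_\lambda}+C\eps.$$
For $t\notin E_m$ the left side is at most $C$, by \eqref{gap}. Integrate \eqref{energy} with $z=c$ over $[t_0,t_0+\eta]$ and let $\lambda\to0$. Then divide by $\eta$, and let $\eta\to0$ and $\eps\to0$. The times outside $E_m$ have density zero, and the terms in $\dot c(t_0)$ cancel. We conclude that
\begin{equation}\label{minty}
\text{for each }a\in\ri D(t_0)\text{ there is }w\in G_{t_0}(a)\text{ with }\ip{w}{a-\bar x}\ge\ip{v}{a-\bar x}.
\end{equation}

We finish with a version of Minty's argument. Let $b_1\in G_{t_0}(a_1)$ be arbitrary, and fix $b_2\in G_{t_0}(a_2)$ with $a_2\in\ri D(t_0)$. Apply \eqref{minty} to $a=\frac{1-\theta}2(\bar x+a_1)+\theta a_2$, where $0<\theta<1$. We also have $\ip{w}{a-a_j}\ge\ip{b_j}{a-a_j}$ for $j=1,2$. Adding the three inequalities with weights $\frac{1-\theta}2,\frac{1-\theta}2,\theta$ eliminates $w$. Letting $\theta\to0$ gives $\ip{v-b_1}{\bar x-a_1}\ge0$. By maximality, $v\in G_{t_0}(\bar x)$.
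\end{proof}

\subsection{State-dependent operators without growth}
In this subsection $X=\R^n$ and $\ell=(L_1+2)/(1-L_2)$.

\begin{lemma}\label{diag}
The family $(B_t)$ is regular. More precisely, if $b\in B_s(a)$ and $t\in[0,T]$, there is $b'\in B_t(a')$ with $\|a'-a\|\le\ell|t-s|$ and $\|b'\|\le\ell(1+\|b\|)$.
\end{lemma}
\begin{proof}
The joint graph is closed by Lemma \ref{dis}(a). Let $\delta=|t-s|>0$ and $\lambda=\delta/(1+\|b\|)$. If $\|p-a\|\le\ell\delta$, Lemma \ref{dis}(b) gives
$$\|J^\lambda_{A_{t,p}}a-a\|\le(L_1+L_2\ell+2)\delta=\ell\delta.$$
So $p\mapsto J^\lambda_{A_{t,p}}a$ maps $a+\ell\delta\ball$ into itself. It has closed graph, hence is continuous. Take a Brouwer fixed point $a'$, and $b'=(a-a')/\lambda$.
\end{proof}

\begin{lemma}\label{local}
Assume {\rm(H)}. Let $R\ge\ell T+1/(1-L_2)$ and $Q=x_0+R\ball$. Choose $k\ge0$ so that every $B_t+k\Id$ is monotone on $Q+\ell T\ball$. Then $G_t=B_t+k\Id+N_Q$ is a regular family of maximal monotone operators.
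\end{lemma}
\begin{proof}
Take $b_0\in A_{0,x_0}(x_0)$ and $\lambda_0=T/(1+\|b_0\|)$. For $t\in[0,T]$ and $p\in Q$, put $\alpha=J^{\lambda_0}_{A_{t,p}}x_0$ and $\alpha^*=(x_0-\alpha)/\lambda_0\in A_{t,p}(\alpha)$. By Lemma \ref{dis}(b),
$$\|\alpha-x_0\|\le(L_1+2)T+L_2R\le R-1.$$
Thus $\alpha+\ball\subset Q$, and $\tilde A_{t,p}=A_{t,p}+k\Id+N_Q$ is maximal monotone. If $b\in A_{t,p}(a)$ and $\nu\in N_Q(a)$, then $\|\nu\|\le\ip{\nu}{a-\alpha}\le\ip{b+\nu-\alpha^*}{a-\alpha}$. Hence
\begin{equation}\label{split}
\|b\|+\|\nu\|\le C(1+\|b+ka+\nu\|).
\end{equation}
It follows that $\{(t,p,a,y):p\in Q,\ y\in\tilde A_{t,p}(a)\}$ is closed. Since $G_t(a)=\tilde A_{t,a}(a)$, the joint graph of $G$ is closed. Also, for each $u$, the map $p\mapsto(\Id+\tilde A_{t,p})^{-1}u$ is continuous from $Q$ to $Q$. A fixed point $a$ satisfies $u\in a+G_t(a)$. As $G_t$ is monotone, it is maximal by Minty's theorem.

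It remains to prove \eqref{transport}. Let $y=b+ka+\nu\in G_s(a)$, with $b\in B_s(a)$ and $\nu\in N_Q(a)$. Let $t\neq s$, $\beta=1+\|b\|$ and $\lambda=|t-s|/\beta$. Take $(a',b')$ from Lemma \ref{diag}, and put
$$a''=J^\lambda_{G_t}a',\qquad y''=(a'-a'')/\lambda=b''+ka''+\nu'',$$
where $b''\in B_t(a'')$ and $\nu''\in N_Q(a'')$. The monotonicity of $B_t+k\Id$, the fact that $a\in Q$, and \eqref{split} give
$$\lambda\|y''\|^2=\ip{y''}{a'-a''}\le\ip{b'+ka'}{a'-a''}+\ip{\nu''}{a'-a}\le C\lambda\beta(1+\|y''\|).$$
Therefore $\|y''\|\le C\beta\le C(1+\|y\|)$, and $\|a''-a\|\le\lambda\|y''\|+\ell|t-s|\le C|t-s|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mainthm}(a)]
For each large $R$, apply Theorem \ref{timedep} to the family of Lemma \ref{local}, with perturbation $f(t,x)+kx$. The resulting function solves \eqref{main} until the first time $T_R>0$ at which it meets $\partial Q$. If for some $R$ it never does, it solves \eqref{main} on $[0,T]$. Otherwise, by uniqueness, $T_R$ is strictly increasing and these solutions extend one another. They define an unbounded solution on $[0,T^*)$, where $T^*=\sup_R T_R$.

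Suppose that $k_M=k$ for all $M$. By Lemmas \ref{diag} and \ref{guide}, the family $(B_t)$ has a guide $z$. By \eqref{gap}, every solution satisfies $\frac d{dt}\|x-z\|^2\le C(1+\|x-z\|^2)$ a.e. Then $e^{-Ct}(1+\|x-z\|^2)$ is nonincreasing by Lemma \ref{mono}, so $x$ is bounded.
\end{proof}

\subsection{Hilbert spaces without compactness}
Now assume (G) and (H), and put $\kappa=1/(1-L_2)$ and $\ell_0=\kappa L_1$. By (G) and weak compactness of balls, $\Omega(t,x)=\dom A_{t,x}$ is closed, and hence convex. By Lemma \ref{dis}(b),
$$d_H(\Omega(t,x),\Omega(s,y))\le L_1|t-s|+L_2\|x-y\|.$$
So the admissible set $K(t)=\dom B_t=\{x:x\in\Omega(t,x)\}$ is closed. Hypothesis (H) concerns only the diagonal, and Brouwer's theorem is no longer available to produce points of its graph. The next lemma takes its place.

\begin{lemma}\label{K}
The sets $K(t)$ are nonempty and convex, and $d_H(K(t),K(s))\le\ell_0|t-s|$. If $u\in X$ and $\xi=\proj(u,K(t))$, there is $\nu$ with
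\begin{equation}\label{normal}
\nu\in N_{\Omega(t,\xi)}(\xi),\qquad\|\nu\|\le\kappa,\qquad\ip{\nu}{u-\xi}\ge\|u-\xi\|.
\end{equation}
\end{lemma}
\begin{proof}
As in Nadler's fixed point theorem, consider the iteration
\begin{equation}\label{iter}
\xi_{j+1}=\proj(\xi_j,\Omega(t,\xi_j)),\qquad j\ge1.
\end{equation}
Each step is at most $L_2$ times the previous one, so the iteration converges to a point of $K(t)$. Thus $d(\xi_1,K(t))\le\kappa\,d(\xi_1,\Omega(t,\xi_1))$. This proves nonemptiness and the Lipschitz estimate.

Suppose that $u\notin K(t)$ has a nearest point $\xi$ in $K(t)$, and put $e=(u-\xi)/\|u-\xi\|$. For $h>0$ let $\xi_0=\xi$ and $\xi_1=\proj(\xi+he,\Omega(t,\xi))$, and continue by \eqref{iter}. Put $\nu_0=\xi+he-\xi_1$, and $\nu_j=\xi_j-\xi_{j+1}$ for $j\ge1$. For all $j\ge0$,
$$\nu_j\in N_{\Omega(t,\xi_j)}(\xi_{j+1}),\qquad\|\nu_j\|\le L_2^jh,\qquad\|\xi_j-\xi\|\le\kappa h.$$
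The vector $\nu^h=h^{-1}\sum_j\nu_j$ has norm at most $\kappa$, and the limit of the iteration is $\xi_\infty=\xi+h(e-\nu^h)\in K(t)$. Any $c\in\Omega(t,\xi)$ lies within $\kappa h$ of $\Omega(t,\xi_j)$, so $\ip{\nu_j}{c-\xi}\le2\kappa h\|\nu_j\|$. Summing these inequalities, and expanding $\|u-\xi_\infty\|^2\ge\|u-\xi\|^2$, we get
$$\ip{\nu^h}{c-\xi}\le2\kappa^2h,\qquad\ip{\nu^h}{u-\xi}\ge\|u-\xi\|-\kappa^2h/2.$$
A weak cluster point $\nu$ of $\nu^h$ as $h\to0$ satisfies \eqref{normal}. For $u\in K(t)$, take $\nu=0$.

It remains to prove convexity. If $b\in B_t(\xi)$, then $b+\mu\nu\in B_t(\xi)$ for all $\mu\ge0$. Applying (H) and letting $\mu\to\infty$ gives $\ip{\nu}{\xi'-\xi}\le0$ for all $\xi'\in K(t)$. With \eqref{normal}, this yields
$$d(u,K(t))\le\kappa\,d(u,\co K(t)).$$
The points having a nearest point in a given closed subset of a Hilbert space are dense \cite[Chapter 1]{CLSW}. Hence this inequality holds for all $u$, and $K(t)$ is convex.
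\end{proof}

\begin{proof}[Proof of Theorem \ref{mainthm}(b)]
We use proximal aiming, in the spirit of \cite[Chapter 4]{CLSW}. For $(t,u)$ put $\xi=\pi_t(u)=\proj(u,K(t))$, and define
$$V(t,u)=\big\{v\in f(t,\xi)-B_t(\xi):\ \|v\|\le C_0(1+\|u\|),\ \ip{v}{u-\xi}\le-\ell_0\|u-\xi\|\big\}.$$
We have $\|\xi\|\le2\|u\|+\|x_0\|+\ell_0T$. So for a large fixed $C_0$ this set contains
$$f(t,\xi)-A^0_{t,\xi}(\xi)-\big(\ell_0+\|f(t,\xi)\|+\|A^0_{t,\xi}(\xi)\|\big)\nu,$$
with $\nu$ as in \eqref{normal}. For fixed $u$, the map $t\mapsto\pi_t(u)$ is continuous. By Lemma \ref{dis}(a), $V(\cdot,u)$ has closed graph when its values are taken in a ball with the weak topology, which is compact and metrizable. The theorems of Kuratowski--Ryll-Nardzewski and Pettis give a strongly measurable selection.

Let $h=T/N$ and $t_i=ih$. Define $u_h$ successively by $u_h(0)=x_0$ and
$$\dot u_h(t)\in V(t,u_h(t_i)),\qquad\xi_h(t)=\pi_t(u_h(t_i))\qquad(t_i\le t<t_{i+1}).$$
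By the discrete Gronwall inequality, $u_h$, $\dot u_h$ and $\xi_h$ are uniformly bounded. Put $e(t)=u_h(t)-\pi_t(u_h(t))$. Since $\Id-\pi_t$ is nonexpansive, $e(t)$ is within $Ch$ of $u_h(t_i)-\xi_h(t)$. Lemma \ref{dist} and the definition of $V$ give $\frac d{dt}\|e\|^2\le Ch$. Hence $\|u_h-\xi_h\|\le C\sqrt h$.

Applying (H) and Assumption 2 at the points $\xi_h(t)$ and $\xi_{h'}(t)$, we find
$$\frac d{dt}\|u_h-u_{h'}\|^2\le C\|u_h-u_{h'}\|^2+C(\sqrt h+\sqrt{h'}).$$
So $u_h$ and $\xi_h$ converge uniformly to a Lipschitz function $x$. The bounded functions $b_h=f(\cdot,\xi_h)-\dot u_h$ converge weakly in $L^2$ to $b=f(\cdot,x)-\dot x$. By Assumption 1, for a.e.\ $t$ and all $a^*\in A_{t,x(t)}(a)$,
$$\ip{b_h(t)-a^*}{x(t)-a}\ge-C(1+\|a^*\|)\|\xi_h-x\|_\infty.$$
By Mazur's lemma, convex combinations of the tails of $(b_h)$ converge a.e.\ to $b$. Thus, for a.e.\ $t$, we have $\ip{b(t)-a^*}{x(t)-a}\ge0$ for all such pairs $(a,a^*)$. By maximality, $b(t)\in A_{t,x(t)}(x(t))$.
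\end{proof}

\section{Sharpness of the hypotheses}
The three examples below prove Theorem \ref{mainthm}(c). We take $T=1$, fix $L_2\in(0,1)$, and identify $\mathbb C$ with the Euclidean plane.

\begin{example}[Finite dimension alone]\label{exF}
Let $X=\mathbb C\times\R$. For $t>0$ put $\omega(t)=t^{-5}$ and $\Theta(t)=-t^{-4}/4$, so that $\dot\Theta=\omega$. Let
$$\Omega(t)=\{(\zeta,q):|\zeta|\le t,\ 0\le q\le1\},\qquad S(\zeta,q)=\big((i+q)\zeta,\,-|\zeta|^2/2\big).$$
For $a=(\zeta,q)$ and $a'=(\zeta',q')$ we have $\ip{S(a)-S(a')}{a-a'}=\frac{q+q'}2|\zeta-\zeta'|^2$. So $S$ is continuous and monotone on $\Omega(1)$, and the operators
$$G_0=N_{\Omega(0)},\qquad G_t=\omega(t)S+N_{\Omega(t)}\quad(t>0)$$
are maximal monotone.

We claim that $\dis(G_s,G_t)\le21(t-s)$ for $s<t$. Let $y\in G_s(a)$ and $y'\in G_t(a')$. If $s=0$, then $0\in G_t(a)$, so $\ip{y-y'}{a'-a}\le\ip{y}{a'-a}\le t\|y\|$. If $s>0$, the first component of $y$ is $(\omega(s)(i+q)+\mu)\zeta$ with $\mu\ge0$. Hence both $\omega(s)|\zeta|$ and $\mu|\zeta|$ are at most $\|y\|$. As $\Omega(s)\subset\Omega(t)$, the normal cones contribute at most $\mu|\zeta|(t-s)\le(t-s)\|y\|$ to $\ip{y-y'}{a'-a}$. By the monotonicity of $S$, the remaining terms contribute at most
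$$(\omega(s)-\omega(t))\ip{S(a)}{a'-a}\le\big(1-(s/t)^5\big)\,\omega(s)\cdot4t|\zeta|\le20(t-s)\|y\|.$$
This proves the claim.

The function $c(p,q)=pq/(i+q)$ has zero differential at the origin. It is therefore $L_2$-Lipschitz on $\rho\ball$ for some $\rho\in(0,1)$. Put $\hat c(x)=c(\proj(x,\rho\ball))$ and
$$A_{t,x}(a)=G_t\big(a-(\hat c(x),0)\big),\qquad f(t,x)=\big(2te^{-i\Theta(t)},0\big),\qquad x_0=0,$$
with $f(0,x)=0$. Assumptions 1 and 2 hold, with $L_1=21$.

Suppose that $x=(p,q)$ is a solution on $[0,\tau]$. We may assume that $\tau<1$ and $\|x\|<\rho$. With $\zeta=p-c(p,q)=ip/(i+q)$, we have a.e.
$$\dot p=2te^{-i\Theta}-i\omega p-\mu\zeta,\qquad\dot q\ge\omega|\zeta|^2/2,$$
where $\mu\ge0$, and $\mu=0$ when $|\zeta|<t$. Since $\ip{\zeta}{p}\ge0$, Lemma \ref{mono} applies to $(\eps+|p|^2)^{1/2}-t^2$ for every $\eps>0$ and gives $|p|\le t^2$. Thus $|\zeta|<t$ for $t>0$, and $\mu=0$. The same lemma, applied on compact subintervals of $(0,\tau]$, now gives $p(t)=t^2e^{-i\Theta(t)}$. Hence $|\zeta|^2\ge t^4/2$ and $\dot q\ge1/(4t)$. So $q(t)-\frac14\log t$ is nondecreasing on $(0,\tau]$. This is impossible, because it tends to $+\infty$ as $t\downarrow0$.
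\end{example}

\begin{remark}\label{length}
Definition \ref{sol} cannot be replaced by absolute continuity in Theorem \ref{mainthm}(a). In $\mathbb C$, take $A_0=N_{\{0\}}$ and $A_t(\zeta)=i\omega(t)\zeta+N_{t\ball}(\zeta)$ for $t>0$. The computation above gives $\dis(A_s,A_t)\le21|t-s|$. For $f=2te^{-i\Theta(t)}$ and $x_0=0$, the unique solution is $t^2e^{-i\Theta(t)}$. It is differentiable everywhere, but its speed is at least $t^{-3}$ for $t>0$. So it has infinite length on every interval $[0,\tau]$.
\end{remark}

\begin{example}[Hypo-monotonicity alone]\label{exH}
Let $X=\ell^2(\mathbb C)$ and $\omega_j=2^{2^j}$, $j\ge1$. Let $\Lambda$ be the maximal monotone diagonal operator with entries $1+i\omega_j$. Put
$$A_t(x)=\Lambda(x-g(t)),\qquad g_j(t)=\frac{e^{-i\omega_jt}}{1+i\omega_j}.$$
There is no state dependence, so (H) holds. Let $\delta=|t-s|>0$ and $w=A_t(x)-A_s(x')$. Since $|g_j(t)-g_j(s)|\le\min\{\delta,2/\omega_j\}$,
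$$\ip{w}{x'-x}\le\sum_j\Big(|w_j|\min\{\delta,2/\omega_j\}-\frac{|w_j|^2}{1+\omega_j^2}\Big).$$
The $j$th term is at most $(1+\omega_j^2)\delta^2/4\le\omega_{j+1}\delta^2$. So the terms with $\omega_{j+1}\delta\le1$ sum to at most $2\delta$. The terms with $\omega_j\delta>1$ are at most $2\|w\|/\omega_j$, and sum to at most $4\delta\|w\|$. At most one term remains, and it is at most $\delta\|w\|$. Therefore $\dis(A_t,A_s)\le5|t-s|$.

Take $f=0$ and any $x_0\in\dom A_0$. The coordinates of a solution satisfy $\dot x_j=-(1+i\omega_j)x_j+e^{-i\omega_jt}$ a.e. By Lemma \ref{mono},
$$x_j(t)=e^{-i\omega_jt}\big(1-e^{-t}+e^{-t}x_{0,j}\big).$$
For $t>0$ we get $|x_j(t)|\to1-e^{-t}>0$ as $j\to\infty$, so $x(t)\notin X$. This also rules out every weaker notion of solution under which the coordinates solve their own linear equations.
\end{example}

Theorem \ref{mainthm}(a) and Example \ref{exH} give the following characterization.

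\begin{cor}
The space $X$ is finite-dimensional if and only if $\dot x\in-A_t(x)$, $x(0)=x_0$, has a solution for every family of maximal monotone operators that is Lipschitz for $\dis$ and every $x_0\in\dom A_0$.
\end{cor}

\begin{example}[Linear growth alone]\label{exG}
Let $\dim X=\infty$ and $\eps=L_2/4$. By Godunov's theorem \cite{Go}, there is a continuous $g:[0,1]\times X\to X$ such that $\dot x=g(t,x)$, $x(0)=0$, has no $C^1$ solution on any $[0,\tau]$. After truncating $g$ and rescaling time, we may assume that $\|g\|\le\eps$. We write this equation in the form \eqref{main}.

Give the pairs $\theta=(t,x)$ the distance $d(\theta,\theta')=|t-t'|+\|x-x'\|$. Let $(Q_j)_{j\ge1}$ list the closed balls with positive rational radii and centres in a countable dense subset of $\eps\ball$. Put
$$\alpha_j(\theta)=\min\big\{1,\,d\big(\theta,\{\theta':-g(\theta')\notin Q_j\}\big)\big\},\qquad\Psi_\theta(v)=\sum_j2^{-j}\alpha_j(\theta)\big(v-\proj(v,Q_j)\big).$$
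The map $\Psi_\theta$ is monotone and Lipschitz. Moreover, $\|\Psi_\theta(v)-\Psi_{\theta'}(v)\|\le d(\theta,\theta')$ for $v\in\eps\ball$. The operator
$$A_{t,x}=\big(x+\Psi_{(t,x)}+N_{\eps\ball}\big)^{-1}$$
is maximal monotone and takes its values in $\eps\ball$, so (G) holds. If $v\in A_{t,x}(a)$ and $v'\in A_{t',x'}(a')$, monotonicity gives
$$\ip{v-v'}{a'-a}\le2\eps\big(\|x-x'\|+d(\theta,\theta')\big)\le L_2\,d(\theta,\theta').$$
Thus Assumption 1 holds.

If $\alpha_j(\theta)>0$, then $-g(\theta)\in Q_j$. Hence $\Psi_\theta(-g(\theta))=0$, and
$$\ip{\Psi_\theta(v)}{v+g(\theta)}\ge\sum_j2^{-j}\alpha_j(\theta)\,d(v,Q_j)^2.$$
If $v\ne-g(\theta)$, some $Q_j$ misses $v$ and contains $-g(\theta)$ in its interior. By the continuity of $g$, the right side is then positive. So $0\in\Psi_\theta(v)+N_{\eps\ball}(v)$ holds exactly for $v=-g(\theta)$, that is, $A_{t,x}(x)=\{-g(t,x)\}$. With $f=0$ and $x_0=0$, a solution of \eqref{main} would satisfy $x(t)=\int_0^tg(s,x(s))\,ds$, by Lemma \ref{mono} applied to each coordinate. No such function exists.
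\end{example}

\section{Applications for sweeping processes and Lur'e dynamical systems}

\subsection{State-dependent sweeping processes}
Let $\Omega(t,x)\subset X$ be nonempty closed convex sets with
$$d_H(\Omega(t,x),\Omega(s,y))\le L_1|t-s|+L_2\|x-y\|,\qquad L_2<1.$$
The next result answers the question in \cite[Remark 3.1]{Le} for the processes that satisfy the uniqueness hypothesis of that paper. It also shows that their solutions are those of a process without state dependence.

\begin{thm}
Let $f$ satisfy Assumption 2, and let $A_{t,x}=N_{\Omega(t,x)}$ satisfy {\rm(H)}. For each $x_0\in\Omega(0,x_0)$, the problem
$$\dot x\in f(t,x)-N_{\Omega(t,x)}(x),\qquad x(0)=x_0$$
has a unique solution on $[0,T]$, and it is Lipschitz. It is also the solution of Moreau's process $\dot x\in f(t,x)-N_{K(t)}(x)$ for the convex sets $K(t)=\{x:x\in\Omega(t,x)\}$.
\end{thm}
\begin{proof}
The pseudo-distance of two normal cones is the Hausdorff distance of the sets \cite{Vl}, and $A^0_{t,x}=0$. So Theorem \ref{mainthm}(b) and Lemma \ref{K} apply. Since the values of $B_t$ are cones, (H) gives $N_{\Omega(t,x)}(x)\subset N_{K(t)}(x)$.
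\end{proof}

\subsection{State-dependent Lur'e dynamical systems}
Consider the following system, with state in $\R^n$ and multiplier $\lambda\in\R^m$:
\begin{equation}\label{lure}
\dot x=f(t,x)+C^T\lambda,\qquad y=Cx+D\lambda,\qquad\lambda\in-F_t\big(y+h(t,x)\big).
\end{equation}

\begin{assumption}
The matrix $D$ is positive semidefinite, and there is $\sigma>0$ with $\|C^Tv\|\ge\sigma\|v\|$ for all $v\in\R^m$. The operators $F_t$ are maximal monotone, with $\dis(F_t,F_s)\le L|t-s|$. The map $h$ takes its values in $\rge(D+D^T)$, and $\|h(t,p)-h(s,p')\|\le L|t-s|+L_h\|p-p'\|$ with $L_h<\sigma$.
\end{assumption}

\begin{thm}
Let Assumptions 2 and 3 hold, and suppose that $x_0$ admits a multiplier at time $0$. Then \eqref{lure} has a unique state trajectory on $[0,T]$ starting at $x_0$, in the sense of Definition \ref{sol}.
\end{thm}
\begin{proof}
The system is \eqref{main} with $A_{t,p}(x)=C^T(F_t^{-1}+D)^{-1}(Cx+h(t,p))$. This operator is maximal monotone because $C$ is onto \cite[Chapter 12]{RW}. Let $v\in F_t(Cx-Dv+h(t,p))$ and $v'\in F_s(Cx'-Dv'+h(s,p'))$, and put $w=v-v'$. Then
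$$\ip{C^Tw}{x'-x}\le L|t-s|(1+\|v\|+\|v'\|)-\ip{Dw}{w}+\ip{w}{h(t,p)-h(s,p')}.$$
Dropping the term in $D$ gives Assumption 1 with $L_2=L_h/\sigma$.

For (H) we argue as in \cite[Theorem 5.4]{Le}. Take $s=t$, $p=x$ and $p'=x'$, and let $\bar w$ be the projection of $w$ onto $\rge(D+D^T)$. For some $c>0$ depending only on $D$, the right side is at most
$$-c\|\bar w\|^2+L_h\|\bar w\|\|x-x'\|\le\frac{L_h^2}{4c}\|x-x'\|^2.$$
So (H) holds with a constant independent of $M$, and Theorem \ref{mainthm}(a) applies.
\end{proof}

\begin{remark}
The results of \cite[Section 5.2]{Le} allow input matrices other than $C^T$. However, they require a multiplier in $\rge(D+D^T)$ whenever a multiplier exists. For $D=0$ this restricts the feedback to normal cones. Here the feedback may be superlinear, or singular at the boundary of its domain.
\end{remark}

\section{Conclusion}
Under Assumptions 1 and 2, any two of finite dimension, linear growth and hypo-monotonicity give local existence for problem \eqref{main}, and each of them alone allows nonexistence. For time-dependent operators in $\R^n$, Lipschitz continuity in Vladimirov's pseudo-distance is by itself enough for global existence and uniqueness, once the velocity is integrated in the Henstock--Kurzweil sense. By Lemma \ref{mono}, the usual arguments with smooth Lyapunov functions remain valid for these solutions. We have not extended the characterization of lower semicontinuous Lyapunov pairs in \cite{Le} to them.

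\end{document}
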